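\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bt}{\bar\theta}
\newcommand{\fr}[1]{\langle #1\rangle}

\title{Complexity of Wasserstein-Robust Optimization\\ with Integer-Valued Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study 1-Wasserstein-robust logistic regression in which the features range over the
integer points of a box, the labels are fixed, and transport is measured in an $\ell_q$ norm.
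For every fixed rational $q\in(1,\infty)$, we show that this convex problem is NP-hard when
the data and the accuracy $\eps$ are given in binary. Let $U$ be the longest side of the box.
Under the strong exponential time hypothesis, there is no $\delta>0$ for which the optimal
value can be approximated in time $(U+\eps^{-1/2})^{1-\delta}$, up to factors polynomial in the
input length. For bounded radius and coefficients, we give an algorithm that takes time
$\min\{U,\eps^{-1/2}\}$ up to such factors, so both exponents are matched. For convex
piecewise affine losses on integer boxes, we classify all fixed rational Wasserstein orders
$p\ge1$: the problem is solvable in polynomial time if $q\in\{1,\infty\}$ or $1<p\le q$, and
it is NP-hard for every other rational $q$.
\end{abstract}

\section{Introduction}
Let $X$ be the set of integer points of a box in $\R^n$ with integer bounds, and let
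$x^1,\dots,x^m\in X$ be observed feature vectors. The Wasserstein-robust problem of order $p$
over $X$ is
\begin{equation}\label{WRO}\tag{WRO}
\min_{\theta\in\Theta}R(\theta),\qquad
R(\theta):=\max\Big\{\frac1m\sum_{i=1}^m\E\,h_i(\theta,Z^i)\;:\;
\frac1m\sum_{i=1}^m\E\|Z^i-x^i\|_q^p\le r_0\Big\}.
\end{equation}
Here $h_i$ is the loss of the $i$th sample, the maximum is over random vectors $Z^i$ with
values in $X$, and $r_0^{1/p}>0$ is the radius of the Wasserstein ball. We write $\val$ for the
optimal value and $U\ge 1$ for the longest side of the box. Our main example is
Wasserstein-robust logistic regression. It has labels $y^i\in\{-1,1\}$, which are not
transported, decision variables $(\theta_0,\theta)\in\R^{n+1}$, and
\begin{equation}\label{WRLR}\tag{WRLR}
p=1,\qquad h_i(\theta_0,\theta,x)=L\big(-y^i(\theta_0+\theta^Tx)\big),\qquad
L(u):=\log(1+e^u).
\end{equation}
Since $X$ is finite, linear programming duality gives
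\begin{equation}\label{dual}
R(\theta)=\min_{\lambda\ge0}\Big\{\lambda r_0+\frac1m\sum_{i=1}^m v_i(\theta,\lambda)\Big\},
\qquad
v_i(\theta,\lambda):=\max_{x\in X}\big\{h_i(\theta,x)-\lambda\|x-x^i\|_q^p\big\}.
\end{equation}
Evaluating $v_i$ is the $i$th \emph{separation problem}.

Luo and Mehrotra \cite{LM} derive this reformulation for $p=1$ and general compact supports.
Given a separation oracle, they solve it by an exchange method and by a central
cutting-surface method, for which they state a linear rate of convergence. They point out that
their framework admits features that are bounded and integer-valued, and they indicate that
the separation problem of a logistic model can be solved efficiently by branch-and-bound
\cite[Section~4.3]{LM}. Later work obtained polynomial-time algorithms for categorical
features \cite{Selvi,Belbasi}. One may therefore hope to replace the oracle bounds of
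\cite{LM} by a polynomial running time for bounded integer features. We show that this is
impossible for the Euclidean metric unless $\mathrm{P}=\mathrm{NP}$.

The obstruction is arithmetic. When $p=1$ and the loss is nearly linear, the adversary spends
its budget on the displacement $d$ with the best rate $\theta^Td/\|d\|_q$. Over the reals,
H\"older's inequality identifies the best direction. Over the integers, the adversary must find
the lattice point of the box that is best aligned with that direction. This is a problem of
simultaneous Diophantine approximation.

\subsection*{Contributions and organization of this paper}
Throughout, $\poly$ denotes a polynomial in the binary length of the input and in
$\log(1/\eps)$, where $\eps$ is the accuracy. The exponents $p$ and $q$ are fixed and rational,
except that $q=\infty$ is allowed.
\begin{enumerate}
\item In Section~\ref{sec:lower} we prove that \eqref{WRLR} is NP-hard for $1<q<\infty$. This
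holds both for approximating the optimal value and for finding near-optimal coefficients, even
when the coefficients are unconstrained. Under the strong exponential time hypothesis (SETH),
the value cannot be approximated in time $(U+\eps^{-1/2})^{1-\delta}\poly$ for any $\delta>0$.

\item In Section~\ref{sec:upper} we solve \eqref{WRLR} in time $\min\{U,\eps^{-1/2}\}\poly$ when
the radius and the coefficients are bounded by constants. Under SETH the optimal exponents are
therefore $1$ in $U$ and $1/2$ in $1/\eps$. The time drops to $\poly$ if $q\in\{1,\infty\}$ or if
integrality is removed. In particular, the model used in the experiments of \cite{LM}, which
has the $\ell_1$ metric, is not affected by our lower bound.

\item In Section~\ref{sec:orders} we classify all pairs $(p,q)$ for convex piecewise affine losses,
such as the hinge loss. For the Euclidean metric, the problem is NP-hard at $p=1$,
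polynomial for $1<p\le2$, and NP-hard again for $p>2$. The tractable range rests on a proximity
lemma that has no dependence on $U$.
\end{enumerate}
The proofs of four auxiliary propositions are in Appendix~\ref{app}.

\section{Literature Review}
Our results concern robust learning, and our proofs draw on integer programming. We discuss
the closest work in each area.

\subsection{Wasserstein-robust learning with a restricted support}
Shafieezadeh-Abadeh et al.\ \cite{SMK} reformulate robust logistic regression as a small convex
program when the features range over all of $\R^n$. Convex supports can be handled for piecewise
affine losses \cite{MK,SKM}. Selvi et al.\ \cite{Selvi} and Belbasi et al.\ \cite{Belbasi} prove
polynomial-time solvability when categorical features are present and their transport cost is a
power of the Hamming distance. Sun et al.\ \cite{Sun} treat weighted Hamming distances by
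dynamic programming. In these models the values of a discrete feature are listed explicitly, and
all changes of that feature cost the same. In \eqref{WRO} a feature is a number, and the cost
depends on the size of the change.

The NP-hardness theorem of \cite{Selvi} concerns generic losses and does not cover the logistic
loss. Hanasusanto and Kuhn \cite{HK} show that certain two-stage Wasserstein-robust linear
programs are tractable for the $\ell_1$ metric and NP-hard for the other $\ell_q$ metrics. There the
difficulty lies in the recourse function. Our hard instances use the standard logistic loss, an
unweighted norm, and no support constraints other than bounds and integrality.

\subsection{Diophantine approximation and nonlinear integer programming}
Lagarias \cite{Lag} proved that simultaneous Diophantine approximation in the maximum norm
is NP-hard; see also \cite{ER}. The encoding of satisfiability by forbidden residues is due to
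Stockmeyer and Meyer \cite{SM}. Like these works, we represent an assignment by the residues
of one integer. Our objective, however, is an angle. It adds up the rounding errors and
discounts them by the length of the vector. We therefore need an exact test for a residue in
terms of squared errors, and a way of fixing the length.

For $q=2$, the best-aligned vector problem is equivalent to quantizing a vector with a scaled
uniform codebook. Exact algorithms enumerate the breakpoints of the scale \cite{Idel}, and
algorithms and lower bounds for scaled codebooks are studied in \cite{Quant}. We are not
aware of an earlier NP-hardness proof for the codebook $\{0,\dots,U\}$ with $U$ given in binary.
Ari and Hildebrand \cite{AH} study linear optimization over the integer points of norm balls, and
prove NP-hardness for the Euclidean ball by a reduction from a subset sum problem. Our case
$p>q$ is a penalized analogue with the same kind of reduction. That mechanism needs a cost that
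is strictly convex in $\sum_j|x_j|^q$, so it does not apply at $p=1$.

Our algorithms use the known technique of maximizing a convex function of two additive
quantities by listing the vertices of a polygon \cite{HT,OR}. Second-order error estimates that
lead to grids of size $\eps^{-1/2}$ appear in \cite{Vav}, and unbiased random rounding is
standard. Proximity theorems for separable convex objectives are classical \cite{HS}. The
objective in our proximity lemma is not separable when $p<q$.

\section{Lower Bounds for Wasserstein-robust Logistic Regression}\label{sec:lower}
In this section Lemma~\ref{lem:direction} encodes a Boolean formula in a direction $\bt$.
Lemma~\ref{lem:training} then gives a training set whose optimal coefficients follow this
direction, and Theorem~\ref{thm:lower} draws the consequences. The following conventions apply
in the whole paper.

\begin{assumption}\label{ass}
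All data, including $\eps\in(0,1/2]$, are rational and given in binary, and time is measured in
bit operations. Unless stated otherwise, $\Theta$ is a bounded box, possibly a single point. The
loss is either logistic or \emph{piecewise affine}. The latter means that each $h_i$ is the maximum
of explicitly listed functions that are affine in $\theta$ for fixed $x$ and affine in $x$ for fixed
$\theta$.
\end{assumption}

\begin{definition}
An \emph{$\eps$-value} is a number within $\eps$ of $\val$. An \emph{$\eps$-minimizer} is a point of
$\Theta$ at which $R\le\val+\eps$. To \emph{solve} a problem is to compute both.
\end{definition}

An $\eps$-optimal solution in the sense of \cite[Definition~4.1]{LM} supplies both objects, since
its objective value $f$ and its decision $\theta$ satisfy $\val\le R(\theta)\le f+\eps\le\val+\eps$.
SETH \cite{IP} asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables
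cannot be decided in time $O(2^{(1-\delta)N})$. We write $\|\cdot\|$ for $\|\cdot\|_q$, $q'$ for the
conjugate exponent of $q$, and $\fr{z}$ for the distance from $z$ to the nearest integer.

\subsection{Encoding a formula in a direction}
Fix $q\in(1,\infty)$ and $k\ge3$, and take a $k$-CNF formula on $N$ variables without repeated
clauses. In this section $N$ is sufficiently large, and implied constants depend only on $q$ and $k$.
We need two propositions, which are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:crt}
In time $N^{O(1)}$ one can compute an integer $P$ with $2^N\le P\le2^{(1+o(1))N}$ and a nonempty
list of integer pairs $(c_\nu,M_\nu)$, with $M_\nu\mid P$ and $N\le M_\nu\le N^{O(1)}$, such that the
formula is satisfiable if and only if some integer $t$ satisfies $t\not\equiv c_\nu\pmod{M_\nu}$
for all $\nu$.
\end{proposition}

\begin{proposition}\label{prop:test}
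For integers $M\ge3$ and $c$, there are explicit rational numbers $\beta_1,\dots,\beta_M\in[0,1)$
and $E_M\ge0$ such that, for every integer $t$,
\[
\sum_{j=1}^M\fr{t/M+\beta_j}^2=E_M+\frac2M\,\mathbf 1\big[t\equiv c\ (\mathrm{mod}\ M)\big].
\]
\end{proposition}

Define the parameters
\[
s:=\sum_\nu M_\nu,\qquad T:=2s^6P,\qquad V:=s^6T,\qquad n:=1+2s^7+s,\qquad
\Delta:=\frac1{n^2T^2}.
\]
Then $N\le s\le N^{O(1)}$, both $T$ and $V$ are $2^{(1+o(1))N}$, and $T$ exceeds every fixed power
of $s$. Partition $\{2,\dots,n\}$ into sets $J_1,J_2,J_3$ of sizes $s^7,s^7,s$. Assign $M_\nu$ indices
of $J_3$ to the pair $(c_\nu,M_\nu)$. Give these indices the modulus $M_j:=M_\nu$ and the $M_\nu$
phases $\beta_j$ that Proposition~\ref{prop:test} provides for this pair. Put
\begin{equation}\label{def:a}
a_j:=\begin{cases}
1,& j\in\{1\}\cup J_1,\\
1+1/T,& j\in J_2,\\
1+1/M_j+\beta_j/T,& j\in J_3,
\end{cases}
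\qquad\qquad \bt_j:=\frac{\lfloor Va_j^{q-1}\rfloor}{V}\in[1,3/2].
\end{equation}
The coordinates in $J_1$ and $J_2$ will force a well-aligned integer vector to be close to $ta$ for
an integer $t\approx T$. The coordinates in $J_3$ then test the residues of $t$.

Let $D\subset\Z^n$ be any finite set such that
\begin{equation}\label{def:D}
\{0,1,\dots,3T/2\}^n\subseteq D\subseteq\{x:\ x_j\le3T/2\text{ for all }j\in J_1\},
\end{equation}
and define
\[
\gamma(\theta):=\max_{x\in D\setminus\{0\}}\frac{\theta^Tx}{\|x\|},\qquad
\bar\gamma:=\gamma(\bt),\qquad A:=\|\bt\|_{q'}.
\]

\begin{lemma}\label{lem:direction}
We have $0\le A-\bar\gamma=O(s/T^2)$. Moreover, there is a number $\gamma_0\in[0,A]$, computable to
polynomially many bits in polynomial time, such that $\bar\gamma\ge\gamma_0+\Delta$ if the formula
is satisfiable and $\bar\gamma\le\gamma_0-\Delta$ otherwise.
\end{lemma}

\begin{proof}
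Let $\Phi(z):=\sum_j\phi_j(z_j)$, where $\phi_j(z):=|z|^q/q-\bt_jz+\bt_j^{q'}/q'$. For $g>0$, the minimum
of $\tau^q/q-g\tau$ over $\tau>0$ is $-g^{q'}/q'$. Also $\Phi(z)\ge A^{q'}/q'$ if $\bt^Tz\le0$. Hence
\begin{equation}\label{eq:E}
E:=T^2\min_{x\in D,\ \sigma>0}\Phi(x/\sigma)=\frac{T^2}{q'}\big(A^{q'}-\bar\gamma^{q'}\big),
\end{equation}
and the minimum is attained. The function $\phi_j$ is convex and nonnegative, and it vanishes at
$\bar a_j:=\bt_j^{1/(q-1)}=a_j+O(s^{-6}/T)\in[1,2]$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
T^2\phi_j(\bar a_j+\eta/T)=\tfrac{q-1}2\,\bar a_j^{\,q-2}\eta^2+O(|\eta|^3/T)
\qquad\text{for }|\eta|\le T/2 .
\end{equation}
Since $\phi_j''$ is bounded below on $[1/2,5/2]$ and $\phi_j$ is convex, the left side is at least a
positive constant times $\min\{\eta^2,T^2\}$ for every real $\eta$.

For $j\in J_3$, the coefficient of $\eta^2$ in \eqref{eq:taylor} is $\alpha(M_j)+O(1/T)$, where
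$\alpha(M):=\frac{q-1}2(1+1/M)^{q-2}$. Note that $\alpha(M_j)\ge(q-1)/4$ because $M_j\ge N$.
Consider the $P$-periodic function
\[
\Psi(t):=\sum_{j\in J_3}\alpha(M_j)\fr{t/M_j+\beta_j}^2=O(s),\qquad t\in\Z .
\]
We claim that
\begin{equation}\label{eq:claim}
E=\min_{t\in\Z}\Psi(t)+O(s^{-2}).
\end{equation}
For a pair $(x,\sigma)$ write $\eta_j:=T(x_j/\sigma-\bar a_j)$.

We first bound $E$ from above. Choose a minimizer $t\in[T,T+P)$ of $\Psi$, so that
$t/T=1+O(s^{-6})$, and let $\sigma=t$. Put $x_j=t$ on $\{1\}\cup J_1$ and $x_j=t+1$ on $J_2$. On $J_3$, let
$x_j$ be an integer nearest to $t+t/M_j+\beta_j$. Then $x\in D$ by \eqref{def:D}. We have $\eta_j=0$ on
$\{1\}\cup J_1$, $\eta_j=O(s^{-6})$ on $J_2$, and $|\eta_j|=\fr{t/M_j+\beta_j}+O(s^{-6})$ on $J_3$. By
\eqref{eq:taylor}, $E\le\Psi(t)+O(s^{-5})$. In particular $E=O(s)$.

Next we bound $E$ from below. Let $(x,\sigma)$ attain the minimum in \eqref{eq:E}. Since $E=O(s)$
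and $s=o(T^2)$, we get $\sum_j\eta_j^2=O(s)$. As $|J_1|=|J_2|=s^7$, there are $j_1\in J_1$ and $j_2\in J_2$
with $\eta_{j_1},\eta_{j_2}=O(s^{-3})$. Put $t:=x_{j_1}$. Then
\begin{equation}\label{eq:scale}
t=\sigma+\frac\sigma T\,O(s^{-3}),\qquad x_{j_2}-t=\frac\sigma T\big(1+O(s^{-3})\big).
\end{equation}
The first relation and the bound $t\le3T/2$ give $\sigma\le1.6\,T$. The second then shows that the
integer $x_{j_2}-t$ lies in $(0,2)$, so it equals $1$. Therefore $\sigma/T=1+O(s^{-3})$ and
$\sigma=t+O(s^{-3})$. For $j\in J_3$ it follows that $\sigma\bar a_j=t+t/M_j+\beta_j+O(s^{-3})$. Because
$x_j$ is an integer,
\[
|\eta_j|=\frac T\sigma\,|x_j-\sigma\bar a_j|\ge\fr{t/M_j+\beta_j}-O(s^{-3}).
\]
Discard the nonnegative terms of $\Phi$ outside $J_3$ and apply \eqref{eq:taylor} with
$\eta_j=O(\sqrt s)$. This yields $E\ge\Psi(t)-O(s^{-2})$ and proves \eqref{eq:claim}.

Let $E^0:=\sum_\nu\alpha(M_\nu)E_{M_\nu}$. By Propositions~\ref{prop:crt} and \ref{prop:test},
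$\min\Psi=E^0$ if the formula is satisfiable, and $\min\Psi\ge E^0+(q-1)/(2s)$ otherwise. By
\eqref{eq:E}, $\bar\gamma=G(E)$ for the function $G(z):=(A^{q'}-q'z/T^2)^{1/q'}$. Since
$A^{q'}$ is of order $n$, the derivative $G'$ is negative and of order $n^{-1/q}T^{-2}$ on the
range $0\le z=O(s)$. This gives the first assertion. The second follows with
$\gamma_0:=G\big(E^0+(q-1)/(4s)\big)$, because $sn^{1/q}=o(n^2)$.
\end{proof}

For $q=2$ and $D=\{0,\dots,3T/2\}^n$, the lemma already shows that it is NP-hard to find the
nonzero integer point of a cube that makes the smallest angle with a given rational vector.

\subsection{From a direction to a training set}
In \eqref{WRLR} the learner chooses the direction, so we must make $\bt$ its best choice. Put
\[
V_j:=T\ \ (j\in J_1),\qquad V_j:=V\ \ (j\in J_2\cup J_3),\qquad H:=\lceil6\log T\rceil,\qquad
\rho:=n^{-4}.
\]
Let $X$ consist of the integer vectors with $|x_j|\le3T/2$ for $j\in J_1$ and $|x_j|\le2V$ for all other
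$j$. Thus $U=4V$. With $e_j$ denoting the $j$th unit vector, the labeled samples are:
\begin{itemize}
\item two \emph{outliers}, $(He_1,-1)$ and $(-He_1,+1)$;
\item $4H$ copies of $(e_1,+1)$ and $4H$ copies of $(-e_1,-1)$;
\item for each $j\ge2$, the four samples $(\pm z^j,\pm1)$, where $z^j:=V_j(e_j-\bt_je_1)$.
\end{itemize}
All these feature vectors lie in $X$, and $m=2+8H+4(n-1)=N^{O(1)}$. The radius is $r_0:=\rho/m$.
We take $D:=X-He_1$, which satisfies \eqref{def:D}.

Write $u_j:=\theta^Tz^j$, so that $\theta=\theta_1\bt+\sum_{j\ge2}(u_j/V_j)e_j$. Define
\begin{align*}
F(\theta)&:=8H\,L(-\theta_1)+2H\theta_1+2\sum_{j\ge2}\big(L(u_j)+L(-u_j)\big)+\rho\,\gamma(\theta),\\
\psi(z)&:=4(n-1)\log2+\min_{t\in\R}\big\{8H\,L(-t)+(2H+\rho z)t\big\},\qquad 0\le z\le2n .
\end{align*}
The minimum in $\psi$ is attained at $t=\log\big(8H/(2H+\rho z)-1\big)=\log3-o(1)$, which exceeds $1$.
So $\psi$ is an explicit function, and $\psi'\ge\rho$. The function $\gamma$ is convex, nonnegative,
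positively homogeneous, and $1$-Lipschitz for $\|\cdot\|_1$. Hence $F$ is convex and coercive. Let
$\theta^*$ minimize $F$, and put $\tau:=\theta^*_1$.

\begin{lemma}\label{lem:training}
The following statements hold.
\begin{enumerate}
\item[\emph{(a)}] $\theta^*\in[-2,2]^n$, and
\[
\frac{8H}{1+e^\tau}=2H+\rho\bar\gamma+O(\rho\Delta/n),\qquad
F(\theta^*)=\psi(\bar\gamma)+O(\rho\Delta/n).
\]
\item[\emph{(b)}] $mR(\theta_0,\theta)\ge F(\theta)$ for all $(\theta_0,\theta)\in\R^{n+1}$.
\item[\emph{(c)}] $mR(0,\theta^*)\le F(\theta^*)+2T^{-6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We write the optimality conditions in the coordinates $(\theta_1,u_2,\dots,u_n)$. There is a
subgradient $g\in\partial\gamma(\theta^*)$ such that
\begin{equation}\label{eq:kkt}
\frac{8H}{1+e^\tau}=2H+\rho\,\bt^Tg,\qquad 2\tanh(u_j^*/2)=-\rho g_j/V_j\quad(j\ge2).
\end{equation}
Every such subgradient satisfies $\|g\|_\infty\le1$ and $g^T\theta^*=\gamma(\theta^*)$. Since
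$|\rho\bt^Tg|\le2n\rho=o(1)$, we get $\tau=\log3+o(1)\in[1,1.2]$. Also $|u_j^*|\le2\rho/T$. So
$\zeta:=\theta^*-\tau\bt$ satisfies
\begin{equation}\label{eq:zeta}
\|\zeta\|_1\le2n\rho/T^2=2\Delta/n ,
\end{equation}
and $\theta^*\in[-2,2]^n$. The number $\tau\bt^Tg=\gamma(\theta^*)-g^T\zeta$ is within $2\|\zeta\|_1$ of
$\tau\bar\gamma$. With \eqref{eq:kkt}, this gives the first estimate. Restricting $F$ to positive
multiples of $\bt$ shows that $F(\theta^*)\le\psi(\bar\gamma)$. The inequalities $L(u)+L(-u)\ge2\log2$ and
$\gamma(\theta^*)\ge\tau\bar\gamma-\|\zeta\|_1$ show that $F(\theta^*)\ge\psi(\bar\gamma)-\rho\|\zeta\|_1$.

(b) Let $d\in D\setminus\{0\}$ attain $\gamma(\theta)$. Move the first outlier by $d$ with probability
$\rho/\|d\|\le1$, and leave the other samples in place. This is feasible in \eqref{WRO}. Since
$L(u)\ge u$, the expected losses of the two outliers sum to at least $2H\theta_1+\rho\gamma(\theta)$. The
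other samples come in pairs $(x,y),(-x,-y)$. By convexity, the losses of such a pair sum to at
least $2L(-y\theta^Tx)$. Adding these bounds gives $F(\theta)$.

(c) Put $\lambda:=\gamma(\theta^*)$. We show that, at $(0,\theta^*)$, moving any sample by a vector $d$
within $X$ increases its loss by at most $\lambda\|d\|$. For the first outlier $d\in D$, and the claim
holds because $L$ is increasing and $1$-Lipschitz. For the second outlier $-d\in D$, and the same
argument applies.

At every other sample, the argument of $L$ is $-\tau$ or $\pm u_j^*$, so it is at most $1$. Let
$A^*:=\|\theta^*\|_{q'}\in[1,2n]$. The move raises the argument by at most $A^*\|d\|\le K:=8n^2V$. By
convexity of $L$, the loss increases by at most
\[
A^*\|d\|\,\frac{L(1+K)-L(1)}K=A^*\|d\|\Big(1-\frac{L(-1)-L(-1-K)}K\Big)
\le\Big(A^*-\frac1{4K}\Big)\|d\| ,
\]
where we used $L(-1)>0.3$. Lemma~\ref{lem:direction} and \eqref{eq:zeta} give
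$A^*-\lambda\le\tau(A-\bar\gamma)+2\|\zeta\|_1=O(s/T^2)$. This is less than $1/(4K)$, because
$K=s^{O(1)}T$. So the claim holds for these samples as well.

By \eqref{dual}, $mR(0,\theta^*)$ is thus at most $\rho\lambda$ plus the sum of the empirical losses.
This bound equals $F(\theta^*)+2L(-H\tau)$, and $L(-H\tau)\le e^{-H}\le T^{-6}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix a rational $q\in(1,\infty)$. Consider \eqref{WRLR} with $r_0\le1$, and with either
$\Theta=[-2,2]^{n+1}$ or $\Theta=\R^{n+1}$.
\begin{enumerate}
\item[\emph{(a)}] Computing an $\eps$-value is NP-hard, and so is computing an $\eps$-minimizer.
\item[\emph{(b)}] Assume SETH, and let $\delta\in(0,1)$. No algorithm computes an $\eps$-value in time
$(U+\eps^{-1/2})^{1-\delta}\poly$, and no algorithm computes an $\eps$-minimizer in time
$U^{1-\delta}\poly$.
\end{enumerate}
\end{theorem}

\begin{proof}
The instance above is constructed in time $N^{O(1)}$. For both choices of $\Theta$,
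Lemma~\ref{lem:training} gives
\begin{equation}\label{eq:val}
0\le m\cdot\val-F(\theta^*)\le2T^{-6},\qquad m\cdot\val=\psi(\bar\gamma)+o(\rho\Delta).
\end{equation}
By Lemma~\ref{lem:direction} and $\psi'\ge\rho$, the difference $\psi(\bar\gamma)-\psi(\gamma_0)$ is at least
$\rho\Delta$ if the formula is satisfiable, and at most $-\rho\Delta$ otherwise. Hence an $\eps$-value with
$\eps:=\rho\Delta/(4m)=2^{-(2+o(1))N}$ decides satisfiability.

Now let $(\hat\theta_0,\hat\theta)$ be an $\eps$-minimizer with $\eps:=T^{-6}/m$. By
Lemma~\ref{lem:training}(b) and \eqref{eq:val}, $F(\hat\theta)-F(\theta^*)\le3T^{-6}$. Let $f(t):=8HL(-t)$.
The function $F(\theta)-f(\theta_1)$ is convex and has the subgradient $-f'(\tau)e_1$ at $\theta^*$.
Consequently
\[
F(\hat\theta)-F(\theta^*)\ge f(\hat\theta_1)-f(\tau)-f'(\tau)(\hat\theta_1-\tau)
\ge c\,\min\{1,(\hat\theta_1-\tau)^2\}
\]
for an absolute constant $c>0$. So $\hat\theta_1=\tau+O(T^{-3})$, and Lemma~\ref{lem:training}(a) yields
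\[
\frac1\rho\Big(\frac{8H}{1+e^{\hat\theta_1}}-2H\Big)
=\bar\gamma+O(\Delta/n)+O\big(HT^{-3}/\rho\big)=\bar\gamma+o(\Delta).
\]
Comparing the left side with $\gamma_0$ again decides satisfiability.

Taking $k=3$ proves (a). Since $U=2^{(1+o(1))N}$, either algorithm in (b) would decide $k$-SAT in
time $2^{(1-\delta+o(1))N}$ for every fixed $k$. This contradicts SETH.
\end{proof}

\section{An Algorithm Matching the Lower Bound}\label{sec:upper}
We now show that the exponents for $\eps$-values in Theorem~\ref{thm:lower}(b) are attained.
Lemma~\ref{lem:sweep} solves a separation problem in time nearly linear in the number of values
of the features. Theorem~\ref{thm:upper} then reduces that number.

Let $\Lambda$ be a rational Lipschitz constant, of polynomial bit length, of the functions
$h_i(\theta,\cdot)$ for $\|\cdot\|$, valid for all $i$ and all $\theta\in\Theta$. For \eqref{WRLR} with
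$\Theta\subseteq[-B,B]^{n+1}$ we can take $\Lambda=nB$. Nonzero integer vectors have norm at least
$1$, so $v_i(\theta,\lambda)=h_i(\theta,x^i)$ for $\lambda\ge\Lambda$. We may therefore restrict \eqref{dual}
to $\lambda\in[0,\Lambda]$.

We use the following consequence of the ellipsoid method \cite[Section~4.3]{GLS}. A convex
function on a rational box, with a Lipschitz constant of polynomial bit length, can be minimized
to accuracy $\eps$ in time $\poly$ using $\poly$ evaluations, each to $\poly$ bits. The objective in
\eqref{dual} is such a function of $(\theta,\lambda)$. Thus, if the $v_i$ can be evaluated to $\poly$ bits in
time $t\cdot\poly$, then \eqref{WRO} can be solved in time $t\cdot\poly$. All of this remains true if
each $Z^i$ is confined to a subset of $X$ that contains $x^i$.

After $x^i$ is translated to the origin, the objective of a separation problem has the form
\begin{equation}\label{sep}\tag{Sep}
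\ell(c^Tx)-\lambda\|x\|^p .
\end{equation}
For the logistic loss, $\ell(t)=L(b+t)$ with $b$ rational. For a piecewise affine loss there is one
such objective for each piece, with $\ell(t)=b+t$.

\begin{lemma}\label{lem:sweep}
Let $1\le p\le q<\infty$, and let $\Gamma_1,\dots,\Gamma_n$ be nonempty sets of integers in $[-U,U]$. The
maximum of \eqref{sep} over $\Gamma_1\times\dots\times\Gamma_n$ can be computed to $\poly$ bits in time
$\big(\sum_j|\Gamma_j|\big)\poly$.
\end{lemma}

\begin{proof}
Replace each number $|k|^q$, $k\in\Gamma_j$, by a nonnegative dyadic rational $\pi(k)$ within $\eta$ of it.
Since $S\mapsto S^{p/q}$ is increasing and subadditive, this changes the objective by at most
$\lambda(n\eta)^{p/q}$, so $\poly$ bits suffice. The function $(t,S)\mapsto\ell(t)-\lambda S^{p/q}$ is convex on
$\R\times\R_+$. Its maximum over the points $\big(c^Tx,\sum_j\pi(x_j)\big)$ is therefore attained at a
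vertex of their convex hull. That hull is the Minkowski sum of the polygons
$\operatorname{conv}\{(c_jk,\pi(k)):k\in\Gamma_j\}$. It has at most $\sum_j|\Gamma_j|$ vertices, and they are
listed by sorting the edges of these polygons by direction. We evaluate the function at each vertex.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix a rational $q\in(1,\infty)$, and let Assumption~\ref{ass} hold. Then \eqref{WRLR} can be solved
in time
\[
\min\big\{U,\ 1+\sqrt{\Lambda r_0/\eps}\,\big\}\cdot\poly .
\]
If $r_0$ and the entries of all points of $\Theta$ are bounded by a constant, this is
$\min\{U,\eps^{-1/2}\}\poly$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:sweep}, applied to the full ranges of the features, gives the bound $U\poly$.

For the other bound let $\delta\in(0,1]$, and define $k_0:=0$ and $k_{l+1}:=k_l+\max\{1,\lfloor\delta k_l\rfloor\}$.
For sample $i$ and feature $j$, the admissible displacements form an interval of integers that
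contains $0$. Let $\Gamma_{ij}$ consist of its two endpoints and the numbers $\pm k_l$ in it. Then
$|\Gamma_{ij}|=O(\delta^{-1}\log(2U))$. Let $R_\Gamma\le R$ be the robust loss when $Z^i-x^i$ is confined to
$\Gamma_i:=\prod_j\Gamma_{ij}$.

Take $d\in X-x^i$. If $d_j\notin\Gamma_{ij}$, its two neighbors in $\Gamma_{ij}$ have the sign of $d_j$, and their
absolute values $k<|d_j|<k'$ satisfy $k'-k\le\delta k$. Round each such coordinate at random to one
of its neighbors, without bias. The result is a random vector $Y\in\Gamma_i$ with $\E Y=d$. In the Taylor
expansion of $|Y_j|^q$ around $d_j$, the linear term has mean zero. Hence
$\E|Y_j|^q\le(1+C\delta^2)|d_j|^q$, where $C$ depends only on $q$. Jensen's inequality now gives
\[
\E\|Y\|\le(1+C\delta^2)\|d\|,\qquad \E\,\ell(c^TY)\ge\ell(c^Td).
\]
It follows that, for every $\lambda\ge0$,
\[
\ell(c^Td)-(1+C\delta^2)\lambda\|d\|\le\max_{x\in\Gamma_i}\big\{\ell(c^Tx)-\lambda\|x\|\big\}.
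\]
Choose $\lambda\in[0,\Lambda]$ optimal in the dual formula for $R_\Gamma$, and use $(1+C\delta^2)\lambda$ in
\eqref{dual}. This shows that $R\le R_\Gamma+C\delta^2\Lambda r_0$ on $\Theta$. With
$1/\delta:=1+\lceil(2C\Lambda r_0/\eps)^{1/2}\rceil$ the error is at most $\eps/2$. By
Lemma~\ref{lem:sweep}, $R_\Gamma$ can be minimized to accuracy $\eps/2$ in time $\delta^{-1}\poly$.
\end{proof}

The next proposition shows that the lower bound needs both a curved norm and integrality. Its
proof, given in Appendix~\ref{app}, uses standard arguments.

\begin{proposition}\label{prop:easy}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[\emph{(a)}] If $q\in\{1,\infty\}$, then \eqref{WRLR} can be solved in time $\poly$. So can \eqref{WRO} with
a piecewise affine loss, for every fixed rational $p\ge1$.
\item[\emph{(b)}] If $q\in(1,\infty)$ is fixed and rational and $X$ is replaced by its convex hull, then
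\eqref{WRLR} can be solved in time $\poly$.
\end{enumerate}
\end{proposition}

\section{Computational Tractability for Other Wasserstein Orders}\label{sec:orders}
The reduction of Section~\ref{sec:lower} exploits the fact that a cost of order one is linear along
rays, so that exponentially many lengths compete. In this section we take the loss to be piecewise
affine. We show that any order $p\in(1,q]$ leaves only polynomially many candidates.

In \eqref{sep} we may reflect coordinates so that $c\ge0$. Replacing $x_j$ by $0$ when $x_j<0$ or
$c_j=0$ does not decrease the objective. Apart from the trivial cases in which $\lambda=0$ or no
coordinate remains, it is thus enough to treat
\begin{equation}\label{lin}
\max\big\{c^Tx-\lambda\|x\|^p:\ x\in\Z^n,\ 0\le x\le u\big\},
\end{equation}
where $\lambda$ and all $c_j$ are positive, and the $u_j$ are positive integers.

\begin{lemma}\label{lem:prox}
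Let $1<p\le q<\infty$. Let $x^*$ be optimal for \eqref{lin}, and let $x^c$ be optimal for its continuous
relaxation. There is a constant $C$, depending only on $p$ and $q$, such that for every $j$,
\[
x_j^*\le Cn\qquad\text{or}\qquad|x_j^*-x_j^c|\le Cn .
\]
Moreover, each $x^c_j$ can be computed to within $1$ in polynomial time.
\end{lemma}

\begin{proof}
If $p=q$, the objective is separable and strictly concave, so $x^c$ is explicit and $|x_j^*-x_j^c|<1$.
Let $p<q$. We may assume that $x^*\ne0$, and we have $x^c\ne0$ because $p>1$.

Let $x$ be either of the two points, and put $\mu:=\lambda(p/q)\|x\|^{p-q}$. The concave function
$S\mapsto\lambda S^{p/q}$ lies below its tangent at $S=\|x\|^q$, which has slope $\mu$. Hence $x$ also maximizes
the separable function $z\mapsto c^Tz-\mu\|z\|^q$ over its own feasible set. The real maximizer of this
function is $y(\sigma)$, where
\[
y_j(\sigma):=\min\big\{u_j,\ \sigma c_j^{1/(q-1)}\big\},\qquad\sigma:=(q\mu)^{-1/(q-1)} .
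\]
So each of the two points has a parameter $\sigma$ for which
\begin{equation}\label{eq:fixed}
\|x-y(\sigma)\|_\infty<1,\qquad\|x\|=(\lambda p)^{1/(q-p)}\sigma^\kappa,\qquad
\kappa:=\frac{q-1}{q-p}>1 .
\end{equation}
For $x=x^c$ we have $x=y(\sigma)$ exactly.

Call the two points $x'$ and $x''$, so that their parameters satisfy $t:=\sigma''/\sigma'\ge1$. Let
$J:=\{j:y_j(\sigma')<u_j\}$ and $w:=\|y_J(\sigma')\|$. Outside $J$, both points are at their upper bounds and
there is nothing to prove. By \eqref{eq:fixed}, $\|x''\|=t^\kappa\|x'\|$. Removing the common coordinates
gives $\|x''_J\|\ge t^\kappa\|x'_J\|$. Since $y(\sigma')\le y(\sigma'')\le t\,y(\sigma')$, we obtain
\begin{equation}\label{eq:growth}
t^\kappa\|x'_J\|\le\|x''_J\|\le tw+n .
\end{equation}
We distinguish three cases.
\begin{itemize}
\item If $w\ge2n$, then $\|x'_J\|\ge w-n$ and \eqref{eq:growth} give
$t^{\kappa-1}\le(w+n)/(w-n)\le1+4n/w$. Thus $t-1=O(n/w)$, and
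$|x''_j-x'_j|\le(t-1)w+1=O(n)$ for $j\in J$.
\item If $w<2n$ and $x'=x^*$, then $x_j^*\le2n+1$ for $j\in J$.
\item If $w<2n$ and $x'=x^c$, then $\|x'_J\|=w$, and \eqref{eq:growth} reads $(t^{\kappa-1}-1)tw\le n$. So
either $t^{\kappa-1}\le2$ or $tw\le n$. In both cases $x_j^*\le tw+1=O(n)$ for $j\in J$.
\end{itemize}

It remains to compute $x^c$. By \eqref{eq:fixed}, its parameter is a zero of
$\log\|y(\sigma)\|-\kappa\log\sigma-\log(\lambda p)/(q-p)$. As a function of $\log\sigma$, this expression has
slopes between $-\kappa$ and $1-\kappa<0$. Its value at $\sigma=1$ is bounded by a polynomial in the input
length. So the zero is unique, and bisection with approximate evaluations locates it to
polynomially many bits in polynomial time.
\end{proof}

\begin{theorem}\label{thm:orders}
Fix a rational $p\ge1$, and fix $q\in[1,\infty]$ rational or infinite. Consider \eqref{WRO} with piecewise
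affine losses under Assumption~\ref{ass}.
\begin{enumerate}
\item[\emph{(a)}] If $q\in\{1,\infty\}$ or $1<p\le q$, it can be solved in time $\poly$.
\item[\emph{(b)}] In all other cases, computing an $\eps$-value is NP-hard under Turing reductions. This
holds even for one sample and a linear loss that does not depend on $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Proposition~\ref{prop:easy}(a) covers $q\in\{1,\infty\}$. If $1<p\le q<\infty$, Lemma~\ref{lem:prox}
confines each coordinate of an optimal solution of \eqref{lin} to a computable set of $O(n)$
integers. Lemma~\ref{lem:sweep} then evaluates \eqref{lin} in polynomial time.

(b) Let $1<q<\infty$, and place one sample at the origin. If $p=1$, take $X=D=\{0,\dots,3T/2\}^n$,
the loss $\bt^Tx$, and $r_0=1$. Then $\val\le\bar\gamma$ by the definition of $\bar\gamma$. Equality is attained by
moving the sample to a maximizer $d$ with probability $1/\|d\|$. So Lemma~\ref{lem:direction} applies.

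Now let $p>q$, and take $X=\{x\in\Z^n:0\le x\le u\}$ and the loss $c^Tx$. By \eqref{dual}, the optimal
value $\val(r)$ at budget $r$ is concave and $\|c\|_1$-Lipschitz in $r$. The optimal value of \eqref{lin}
equals the maximum of $\val(r)-\lambda r$ over $0\le r\le\lceil\|u\|^p\rceil$. Indeed, one inequality follows
from \eqref{dual}, and the other from point masses. By the ellipsoid method, it therefore suffices
to show that \eqref{lin} is NP-hard to evaluate to polynomially many bits.

We reduce from the NP-complete partition problem \cite{GJ}. Given positive integers $w_1,\dots,w_n$
with sum $w\ge2$, it asks whether $\sum_j(\omega_j-\frac12)w_j=0$ for some $\omega\in\{0,1\}^n$. Let $k$ be a
sufficiently large fixed power of $w$. The implied constants below do not depend on this power. Put
\[
k_j:=\big\lfloor kw_j^{1/(q-1)}\big\rfloor,\quad u_j:=k_j+1,\quad c_j:=u_j^q-k_j^q,\quad
S_*:=\sum_j\Big(k_j^q+\frac{c_j}2\Big),\quad\lambda:=\frac qp\,S_*^{1-p/q}.
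\]
Then $c_j=qk^{q-1}w_j(1+O(1/k))$ and $k^q\le S_*\le k^qw^{O(1)}$. The objective of \eqref{lin} is
\[
\sum_j(c_jx_j-x_j^q)+f(\|x\|^q),\qquad f(S):=S-\lambda S^{p/q}.
\]
Over the integers, the $j$th summand is maximal at $k_j$ and $k_j+1$. The concave function $f$ is
maximal at $S_*$, and $f(S_*)-f(S)$ is of order $(S-S_*)^2/S_*$ on $[S_*/2,2S_*]$. Let $\Omega$ be the sum
of these $n+1$ maxima.

If some $x_j<k_j$, the objective is below $\Omega$ by at least
$(k_j+1)^q-2k_j^q+(k_j-1)^q\ge k^{q-2}w^{-O(1)}$. Otherwise $x_j=k_j+\omega_j$ with $\omega\in\{0,1\}^n$. In that
case $\|x\|^q\in[S_*/2,2S_*]$ and
\[
\|x\|^q-S_*=qk^{q-1}\Big(\sum_j\big(\omega_j-\tfrac12\big)w_j+O(w/k)\Big).
\]
The sum on the right is a multiple of $1/2$. Hence the optimal value is at least
$\Omega-O(k^{q-4}w^2)$ if a partition exists, and at most $\Omega-k^{q-2}w^{-O(1)}$ otherwise. By the choice
of $k$, these two bounds differ by at least $k^{q-2}w^{-O(1)}$. Rounding $c$, $\lambda$ and $\Omega$ to
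polynomially many bits preserves the separation.
\end{proof}

\section{Concluding Remarks}
For bounded integer features and an $\ell_q$ metric with $1<q<\infty$, the oracle guarantees of
\cite{LM} cannot be turned into a polynomial running time unless $\mathrm{P}=\mathrm{NP}$, even for
logistic regression. Under SETH, the exponents of $U$ and $1/\eps$ in Theorem~\ref{thm:upper} are the
best possible for computing the $\eps$-optimal solutions defined there. The hardness is weak, in the
sense that it needs large ranges and high accuracy, and Theorem~\ref{thm:upper} shows that this is
unavoidable for bounded radius and coefficients.

Two questions are not settled here. If only the coefficients are requested, we have determined
the exponent of $U$ under SETH, but not the exponent of $1/\eps$. Also, the classification in
Theorem~\ref{thm:orders} is for piecewise affine losses. For the logistic loss with $p>1$, the curvature
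of the loss can offset that of the transport cost, and our proximity argument does not apply.

\appendix
\section{Proofs of the propositions in Sections~\ref{sec:lower} and \ref{sec:upper}}\label{app}

\subsection*{Proof of Proposition~\ref{prop:crt}}
Let $b:=\lceil2\log_2N\rceil$, and split the variables into $\lceil N/b\rceil$ groups of size at most $b$. Give the
groups distinct primes from $(2^b,2^{b+1})$. For large $N$ there are enough such primes, by the prime
number theorem. Their product $P$ satisfies $2^N\le P\le2^{(b+1)(N/b+1)}=2^{(1+o(1))N}$.

Encode the assignments of each group by distinct residues modulo its prime, and forbid the unused
residues. There is at least one unused residue. For each clause, let $M$ be the product of the primes
of the groups that it meets, so that $M\le2^{k(b+1)}=N^{O(1)}$. Forbid every residue modulo $M$ that
encodes an assignment of these groups falsifying the clause. There are $N^{O(1)}$ clauses, so the list
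has polynomial length. By the Chinese remainder theorem, the classes modulo $P$ that avoid all
forbidden residues correspond exactly to the satisfying assignments. \qed

\subsection*{Proof of Proposition~\ref{prop:test}}
Start from the $M$ phases $\frac12+(l-c)/M$ modulo $1$, for $l\in\Z/M\Z$. Replace those with $l=1$ and
$l=-1$ by two further copies of the one with $l=0$. Put $f(z):=\fr z^2$, $h:=1/M$ and
$z:=\frac12+(t-c)h$. The sum in the proposition equals
\[
\sum_{l=0}^{M-1}f(z+lh)-\big[f(z+h)-2f(z)+f(z-h)\big].
\]
The first term does not depend on $t$. If $t\not\equiv c\pmod M$, then $(z-h,z+h)$ contains no point of
$\frac12+\Z$. So $f$ is a single monic quadratic on $[z-h,z+h]$, and the bracket equals $2h^2$. If $t\equiv c$,
the bracket equals $2(\frac12-h)^2-\frac12=2h^2-2h$. The identity follows with
$E_M:=\sum_{l=0}^{M-1}f(\frac12+lh)-2h^2$. This number is nonnegative, because it is the value of a sum
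of squares at $t=c+1$. \qed

\subsection*{Proof of Proposition~\ref{prop:easy}}
Since $\ell$ is nondecreasing, we may assume $c>0$ and $0\le x\le u$ in \eqref{sep}, as in the derivation
of \eqref{lin}.

(a) For $0\le t\le\|u\|$ let $G(t):=\max\{c^Tx:x\in\R^n,\ 0\le x\le u,\ \|x\|\le t\}$. For $q=1$ the maximum is
obtained by filling the coordinates in decreasing order of $c_j$. For $q=\infty$ it is obtained at
$x_j=\min\{u_j,t\}$. In both cases $G$ has at most $n$ linear pieces, with integer breakpoints, and for
integer $t$ the maximizer is an integer vector of norm $t$. Integer vectors have integer norms. So
the separation value is the maximum of $\ell(G(t))-\lambda t^p$ over integers $t$. If $p=1$, this function is
convex on each piece, and it suffices to check the breakpoints. If $p>1$ and $\ell$ is affine, it is concave
on each piece and has an explicit real maximizer there, and it suffices to check the neighboring
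integers.

(b) Formula \eqref{dual} remains valid on the real box \cite[Section~3]{LM}, and we may again take
$\lambda\le\Lambda$ because $p=1$. Some maximizer of \eqref{sep} minimizes $\|x\|^q$ over the box for its value
of $c^Tx$. It therefore has the form $x_j=\min\{u_j,\sigma c_j^{1/(q-1)}\}$ with $\sigma\ge0$. This path has at
most $n$ linear pieces. On each of them the objective is
\[
L(b_1+b_2\sigma)-\lambda(b_3+b_4\sigma^q)^{1/q},
\]
where the constants and the endpoints of the piece can be rounded to $\poly$ bits.

The function $L(t)$ is within $e^{-|t|}$ of $\max\{0,t\}$, and it is analytic in the strip
$|\operatorname{Im}t|<\pi$. Taylor expansion on unit intervals thus approximates it to within $\eta$ by a
rational piecewise polynomial with $O(\log(1/\eta))$ pieces, each of degree $O(\log(1/\eta))$. Since $q$ is a
fixed rational number, deciding whether the resulting objective exceeds a threshold amounts to
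deciding polynomially many systems of polynomial inequalities in a fixed number of real
variables. Such a system can be decided in time polynomial in its degree and bit length
\cite{Ren}. Bisection on the threshold completes the evaluation. \qed

\end{document}
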